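# Optimal Fine-tuning of LLMs from User-Edits: Preference and Cost Are Stronger Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many user edits are needed to fine-tune an LLM, in the model of Misra, Pacchiano, Chi and Gao [1]. An edit can be read as a label, a preference or a cost. For each reading, [1] gives a sample complexity of order $\epsilon^{-2}$, which comes with a bias, an exponential factor or an eluder dimension, respectively. We give one estimator that needs
$$O\!\left(\frac{C_\star B^2\log(|\Pi|/\delta)}{\epsilon\,(\epsilon+\beta+\sqrt\gamma\,B)}\right)$$
edits. Here $B$ bounds the edit cost, $\beta$ is the KL coefficient, $\gamma$ is the strength of the user, and $C_\star$ is the coverage coefficient of the optimal policy. We prove a matching lower bound, and show that using only the edit pairs or only the costs can require a factor of order $\gamma^{-1/2}$ more data. For strong users, we also reduce the bias of learning without coverage from order $B$ to order $\beta$. Online, we replace $\sqrt T$ regret by a bound that is independent of $T$ and optimal for small $\beta$ and $\gamma$.

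## 1 Introduction

People who use writing and coding assistants often correct the text they receive. Each correction carries three signals. The edited text is a demonstration, the direction of the edit is a preference, and the size of the edit is a cost.

Misra et al. [1] gave the first theory for such data. They model the user as a reversible Markov kernel that produces the best response with probability at least $\gamma$. They analyze supervised fine-tuning (SFT), direct preference optimization (DPO) and pessimistic reinforcement learning (RL) separately. Their experiments suggest that combining feedback helps, and they leave optimal algorithms as an open problem.

Other work explains what costs alone can give. For KL-regularized bandits with costs in $[0,1]$, the optimal dependence on the accuracy is $\min\{\epsilon^{-2},(\beta\epsilon)^{-1}\}$ [2, 3]. The fast rate therefore disappears as $\beta\to0$. The analyses we know that combine preferences with scalar feedback obtain the better of the two separate guarantees [4, 5].

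We show that user edits allow more. The suboptimality of a policy is at most a product of two errors. Cost regression controls one of them, and the directions of the edits control the other through the spectral gap of the user. This yields a $1/n$ rate that is uniform in $\beta$, as if the regularization had been increased from $\beta$ to $\beta+\sqrt\gamma B$. We prove that this rate is minimax optimal and that it needs both signals. We then improve the two guarantees of [1] that do not involve coverage: the biased offline bound and the online regret bound.

## 2 Preliminary

**Notation.** Let $\mathcal X$ be the set of contexts and $\mathcal Y$ a countable set of responses. For distributions $P,Q$ we write $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. At a context $x$, all distributions over responses live on the support of the reference policy $\pi_{\rm ref}(\cdot\mid x)$. We omit $x$ when it is fixed.

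**Learning from user-edits.** A context $x\sim\rho$ arrives, the agent responds with $y$, and the user edits it to $y'\sim q(\cdot\mid x,y)$. The edit costs $\Delta(y,y')\in[0,B]$, where $\Delta$ is a metric. The bound $B$ is called $c_{\max}$ in [1]. Let $c(x,y)=\mathbb E[\Delta(y,y')\mid x,y]$. The objective is
$$J_\beta(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}\Big[c(x,y)+\beta\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)}\Big].$$
Its minimizer is $\pi_\star\propto\pi_{\rm ref}\,e^{-c/\beta}$, and
$$\mathtt{SubOpt}(\pi):=J_\beta(\pi)-J_\beta(\pi_\star)=\beta\,\mathbb E_x\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_\star(\cdot\mid x)\big).$$

**Formal Learning Setup.** The learner knows $\pi_{\rm ref}$, $\beta$, $B$ and a finite policy class $\Pi$. It does not know $\rho$ or $q$. Offline, it receives $n$ i.i.d. triples $(x_i,y_i,y_i')$ with $y_i\sim\pi_{\rm ref}(\cdot\mid x_i)$, together with their costs. Online, it chooses a policy $\pi_t$ in each round and observes a triple with $y_t\sim\pi_t(\cdot\mid x_t)$. Its regret is $\mathtt{Reg}_T=\sum_{t\le T}\mathtt{SubOpt}(\pi_t)$.

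For a policy $\pi$, define the density ratio, the implicit cost and its centered version:
$$w_\pi=\frac{\pi}{\pi_{\rm ref}},\qquad f_\pi=-\beta\log w_\pi,\qquad \bar f_\pi(x,y)=f_\pi(x,y)-\mathbb E_{z\sim\pi_{\rm ref}(\cdot\mid x)}f_\pi(x,z).$$
A subscript $\star$ refers to $\pi_\star$. We set
$$C(\pi)=\sup_{x,y}w_\pi(x,y),\qquad C_\star=C(\pi_\star),\qquad \bar C_\star^2=\mathbb E_{\rho,\pi_{\rm ref}}[w_\star^2],\qquad L=\log\frac{4|\Pi|}{\delta}.$$

Call $\pi$ *admissible* if $f_\pi$ is finite and $|f_\pi(x,y)-f_\pi(x,z)|\le B$ for all $x,y,z$. The policy $\pi_\star$ is admissible, because $f_\star-c$ depends only on $x$. The learner can discard all other policies, so we assume that every member of $\Pi$ is admissible.

## 3 Joint Learning from User-Edits

### 3.1 Offline Learning

**A. Learning from Preferences.** For a triple $(x,y,y')$ we use the DPO loss [6] at unit temperature, as in the appendix of [1]:
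$$\ell_{\rm pref}(\pi)=-\log\frac{w_\pi(x,y')}{w_\pi(x,y)+w_\pi(x,y')}.$$

**B. Learning from Cost.** A policy determines the cost only up to a function of $x$. Centering removes the effect of this unknown function, so no separate class of cost models is needed:
$$\ell_{\rm cost}(\pi)=\big(\bar f_\pi(x,y)-\Delta(y,y')\big)^2 .$$

> **Algorithm 1 (Joint).**
> 1. Let $\mathcal L(\pi)=\sum_{i=1}^n\big[\tfrac12\ell_{{\rm pref},i}(\pi)+\tfrac1{32B^2}\ell_{{\rm cost},i}(\pi)\big]$.
> 2. Let $\widehat\Pi=\{\pi\in\Pi:\mathcal L(\pi)\le\min_\Pi\mathcal L+2L\}$.
> 3. Return a policy $\hat\pi\in\widehat\Pi$ that minimizes $C(\pi)$.

The algorithm does not need $\gamma$ or $C_\star$. A variant returns the policy $\hat\pi_2\in\widehat\Pi$ that minimizes $\sum_i\min\{k_\pi(x_i),n/L\}$, where $k_\pi(x)=\mathbb E_{y\sim\pi_{\rm ref}}w_\pi(x,y)^2$.

**C. Learning from Supervision.** A strong user reveals the best response even when $\pi_{\rm ref}$ almost never generates it. Let $y_\pi(x)$ be a mode of $\pi(\cdot\mid x)$, and let $\mathcal G_\pi=\{x:\pi_{\rm ref}(y_\pi(x)\mid x)\ge\frac12\}$.

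> **Algorithm 2 (Strong user).**
> 1. Keep the policies $\pi\in\Pi$ that have $\pi(y_\pi(x)\mid x)\ge\frac34$ for all $x$, and $w_\pi(x,\cdot)\le5$ for all $x\in\mathcal G_\pi$.
> 2. Among them, let $\pi$ minimize $\sum_i\big[\ell_{{\rm pref},i}(\pi)+\mathbf 1\{y_i'\ne y_\pi(x_i)\}\big]$.
> 3. Return the policy $\hat\pi_{\rm S}$ that follows $\pi$ on $\mathcal G_\pi$ and outputs $y_\pi(x)$ elsewhere.

### 3.2 Online Learning

Online, we play a geometric mixture of the policies and reweight them with the Prod update [7].

> **Algorithm 3 (Online).** Let $\mu_1$ be uniform on $\Pi$ and $\eta=1/(8(B+\beta))$. In round $t$:
> 1. Play $\pi_t(y\mid x)\propto\prod_{\pi\in\Pi}\pi(y\mid x)^{\mu_t(\pi)}$ and observe $(x_t,y_t,y_t')$.
> 2. Set $z_t(\pi)=\beta\log\dfrac{\pi(y_t'\mid x_t)\,\pi_t(y_t\mid x_t)}{\pi(y_t\mid x_t)\,\pi_t(y_t'\mid x_t)}$ and $\mu_{t+1}(\pi)=\mu_t(\pi)\,(1+\eta z_t(\pi))$.

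## 4 Theoretical Analysis

### 4.1 Setup and Assumptions

Our first assumption is Assumption 1 of [1].

**Assumption 1 (User Distribution).** For all $x,y,y'$:

- (a) $\pi_\star(y\mid x)\,q(y'\mid x,y)=\pi_\star(y'\mid x)\,q(y\mid x,y')$.
- (b) $q(y^\star\mid x,y)\ge\gamma(x)$, where $y^\star=y^\star(x)$ is a mode of $\pi_\star(\cdot\mid x)$.

We write $\gamma=\inf_x\gamma(x)$.

**Assumption 2 (Realizability).** $\pi_\star\in\Pi$.

Misra et al. also assume that $\Pi$ is closed under editing. They add preference concentrability for DPO and a realizable cost class for RL. We use none of these.

Fix $x$. By (a), $F(y,y')=\pi_\star(y)q(y'\mid y)$ is symmetric. Its Dirichlet form is
$$\mathcal E(\phi,\psi)=\tfrac12\sum_{y,y'}F(y,y')\,\big(\phi(y)-\phi(y')\big)\big(\psi(y)-\psi(y')\big).$$
The next lemma takes the place of the total-variation contraction in [1].

**Lemma 1 (Functional Inequalities).** For admissible $\pi$ and $u=\pi/\pi_\star$, at every context,
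$$\mathcal E(\sqrt u,\sqrt u)\ge\tfrac\gamma2\,h^2(\pi,\pi_\star),\qquad \mathcal E(u,\log u)\ge\gamma\,\mathrm{KL}(\pi\|\pi_\star).$$

The upper bounds in Theorems 1 and 4 use (b) only through this lemma. One may therefore take $\gamma$ to be the spectral gap of $q$ in Theorem 1, and its modified log-Sobolev constant in Theorem 4. Unlike (b), these conditions do not force $\pi_\star$ to put mass $\gamma$ on a single response.

### 4.2 Results

All proofs are in Appendix A. Our main result is the following.

**Theorem 1 (Joint Result).** Under Assumptions 1 and 2, with probability at least $1-\delta$,
$$\mathtt{SubOpt}(\hat\pi)\le256\,\min\left\{B\sqrt{\frac{C_\star L}{n}},\ \ \frac{B^2C_\star L}{\beta\,n},\ \ \frac{B\,C_\star L}{\sqrt\gamma\,n}\right\}$$
and $\mathtt{SubOpt}(\hat\pi_2)\le66\,B\,\bar C_\star\sqrt{L/n}$.

To state the converse, call a learner *cost-only* if it sees just $(x_i,y_i,\Delta(y_i,y_i'))$. Call it *pairs-only* if it sees the triples but has no access to $\Delta$. The RL method of [1] is cost-only. SFT, DPO and their early ensemble are pairs-only.

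**Theorem 2 (Minimax Result).** Let $N\ge2$, $C\ge3$, $\beta\log C\le B/16$, $0<\gamma\le1/256$, $\epsilon\le B/6144$ and $\delta\le1/8$. Consider all instances that satisfy Assumptions 1 and 2 with $|\Pi|\le N$ and $C_\star\le C$. Up to universal constants, the least $n$ for which some learner guarantees $\mathtt{SubOpt}\le\epsilon$ with probability $1-\delta$ is as follows.

| Learner | Minimax sample complexity |
|---|---|
| unrestricted | $\dfrac{CB^2\log(N/\delta)}{\epsilon\,(\epsilon+\beta+\sqrt\gamma B)}$ |
| cost-only | $\dfrac{CB^2\log(N/\delta)}{\epsilon\,(\epsilon+\beta)}$ |
| pairs-only | $\dfrac{CB\log(N/\delta)}{\gamma\,\epsilon}$ |

The lower bounds allow randomized learners and outputs outside $\Pi$.

The remaining two results involve no coverage coefficient.

**Theorem 3 (Strong-User Result).** Under Assumptions 1 and 2 with $\gamma\ge3/4$, with probability at least $1-\delta$,
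$$\mathtt{SubOpt}(\hat\pi_{\rm S})\le6\beta\,\mathbb E_x\Big[(1-\gamma(x))\,\|\pi_{\rm ref}(\cdot\mid x)-\pi_\star(\cdot\mid x)\|_{\rm TV}\Big]+\frac{450\,(B+\beta)L}{n}.$$

**Theorem 4 (Online Result).** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 3 satisfies
$$\mathtt{Reg}_T\le\frac{16\,(B+\beta)}{\gamma}\log\frac{|\Pi|}{\delta}\qquad\text{for all }T.$$
Also $\mathbb E\,\mathtt{Reg}_T\le16(B+\beta)\gamma^{-1}\log|\Pi|$.

Conversely, let $\gamma\le1/256$, $\beta\log(1/\gamma)\le B/16$, $N\ge(B/(\beta\gamma^2))^4$ and $T\ge N\log N/(256\gamma)$. Every learner without offline data has $\mathbb E\,\mathtt{Reg}_T\ge2^{-17}B\gamma^{-1}\log N$ on some instance with $|\Pi|=N+1$.

**Discussion of Trade-Offs.** Let $V_{\max}$ bound $|f_\pi|$ on $\Pi$, as in [1]. We compare with the explicit statements in the appendix of that paper.

- *DPO (Theorem 2 of [1]).* The stated sample size is at least of order $C_{\rm PREF}^2\,e^{4V_{\max}/\beta}B^2L/\epsilon^2$. We have $C_\star\le e^{V_{\max}/\beta}$, and $\pi\ge e^{-V_{\max}/\beta}\pi_{\rm ref}$ gives $C_{\rm PREF}\ge e^{-V_{\max}/\beta}$. So Theorem 1 is never worse, up to a constant, and it improves $\epsilon^{-2}$ to $\epsilon^{-1}$. The proof in [1] also identifies the law of an unordered edit pair with the symmetrization of $\pi_{\rm ref}\otimes\pi_\star$. That identity holds only if $q(\cdot\mid x,y)=\pi_\star(\cdot\mid x)$. Lemma 4 below works with the actual law.
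- *RL (Theorem 3 of [1]).* The bound for $\hat\pi_2$ keeps the coefficient $\bar C_\star$ and removes both the cost class and its eluder dimension. It is optimal for small $\beta$ if only $\bar C_\star$ is bounded (Remark 1).
- *SFT (Theorem 1 of [1]).* There, the bias is of order $B+V_{\max}$ times an upper bound on the expectation in Theorem 3, and the statistical error is of order $(B+V_{\max})\sqrt{L/n}$. For $\gamma\ge3/4$ and $\beta\le B$, Theorem 3 improves both terms. For $\beta>B$ we have $C_\star\le e$, and Theorem 1 removes the bias. For weak users, bias cannot be avoided without coverage (Remark 1).
- *Combining feedback.* Take $\beta\le\epsilon=\gamma B$ in Theorem 2. Each restricted learner then needs order $C\gamma^{-2}\log(N/\delta)$ edits, while Algorithm 1 needs order $C\gamma^{-3/2}\log(N/\delta)$.

## 5 Conclusion and Limitations

The direction and the size of an edit control different errors, and using both gives the optimal offline rate. On-policy edits remove the need for coverage and give bounded regret.

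Our lower bounds are proved for $\gamma\le1/256$ and small $\beta$. Some condition of the form $\beta\log C=O(B)$ is necessary, since $C_\star\le e^{B/\beta}$ always. We do not claim that Theorem 3 is optimal, and we do not locate the value of $\gamma$ at which its behavior begins. The algorithms enumerate a finite class, so the results are statistical. We report no experiments.

# Appendix

## A Proofs

For a fixed context and an admissible $\pi$, write $a=w_\pi$, $b=w_\star$ and $u=a/b$. A prime denotes evaluation at $y'$. Both $a$ and $b$ have mean one under $\pi_{\rm ref}$, so admissibility places them in $[e^{-B/\beta},e^{B/\beta}]$. Hence all sums below converge absolutely, and
$$\beta|\log u|\le2B,\qquad\beta|\log(u/u')|\le2B.\tag{1}$$
The standard facts (F1)–(F4) are listed in Section A.7.

### A.1 Properties of the Balance Equation

*Proof of Lemma 1.* In both Dirichlet forms every term is nonnegative. Keep only the pairs that contain $y^\star$. Since $F(y,y^\star)=F(y^\star,y)\ge\gamma\pi_\star(y)$, in both cases
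$$\mathcal E(\phi,\psi)\ge\gamma\,\mathbb E_{\pi_\star}\big[(\phi-\phi(y^\star))(\psi-\psi(y^\star))\big].$$

For $\phi=\psi=\sqrt u$, the expectation is at least
$$\mathrm{Var}_{\pi_\star}\sqrt u=1-(\mathbb E_{\pi_\star}\sqrt u)^2\ge1-\mathbb E_{\pi_\star}\sqrt u=\tfrac12h^2(\pi,\pi_\star).$$

For the second inequality, let $v=u(y^\star)$. We have $(u-v)\log\frac uv\ge u\log\frac uv-u+v$, because the difference is $v\log\frac vu-v+u\ge0$. The right side has expectation $\mathrm{KL}(\pi\|\pi_\star)+(v-1-\log v)\ge\mathrm{KL}(\pi\|\pi_\star)$. ∎

The kernel $q$ determines $\pi_\star$ in two ways: through the cost and through the balance equation. For strong users this forces coverage at some contexts.

**Lemma 2 (Automatic Coverage).** At every context, $\pi_\star(y^\star)\ge\gamma(x)$. If $\gamma(x)\ge\frac34$ and $\pi_{\rm ref}(y^\star)\ge\frac12$, then $w_\star(x,\cdot)\le5$.

*Proof.* Let $m=\pi_\star(y^\star)$. Then $m=\sum_yF(y,y^\star)\ge\gamma(x)$. Since $F$ and $\Delta$ are symmetric,
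$$m\,c(y^\star)=\sum_{z\ne y^\star}\pi_\star(z)\,q(y^\star\mid z)\,\Delta(z,y^\star)\le\sum_{z\ne y^\star}\pi_\star(z)\,c(z).$$
Now $c(z)=c(y^\star)+\beta\log\frac{b(y^\star)}{b(z)}$ and $\log t\le t/e$. Using also $b(y^\star)\le2$, we get
$$m\,c(y^\star)\le(1-m)\,c(y^\star)+\frac\beta e\,b(y^\star)\big(1-\pi_{\rm ref}(y^\star)\big)\le(1-m)\,c(y^\star)+\frac\beta e.$$
As $2m-1\ge\frac12$, this gives $c(y^\star)\le2\beta/e$. Costs are nonnegative, so $b(z)\le b(y^\star)e^{c(y^\star)/\beta}\le2e^{2/e}<5$. ∎

### A.2 General Results

Let $\xi=\bar f_\pi-\bar f_\star$. At a context $x$, define
$$S_x=\beta\,\mathrm{KL}(\pi\|\pi_\star)+\beta\,\mathrm{KL}(\pi_\star\|\pi),\qquad H_x=h^2(\pi,\pi_\star),$$
$$U_x=\mathbb E_{\pi_{\rm ref}}\xi^2,\qquad W_x=\mathbb E_{\pi_{\rm ref}}(a-b)^2.$$
Write $S,H,U,W$ for their averages over $x\sim\rho$. Clearly $\mathtt{SubOpt}(\pi)\le S$.

**Lemma 3 (Product Bound).** For admissible $\pi$:

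- (i) $S_x^2\le U_xW_x$, and hence $S^2\le UW$.
- (ii) If $a,b\le C$ everywhere, then $W\le C\min\{2,\ S/\beta,\ 4H\}$.
- (iii) $S_x\le2B$ and $S_x\le(4\beta+2B)H_x$.

*Proof.* We have
$$S_x=\beta\,\mathbb E_{\pi_{\rm ref}}[(a-b)\log(a/b)]=\mathbb E_{\pi_{\rm ref}}[(a-b)(f_\star-f_\pi)].$$
Since $a-b$ has mean zero, this equals $-\mathbb E_{\pi_{\rm ref}}[(a-b)\xi]$. Cauchy–Schwarz gives (i).

For (ii), note that $(a-b)^2$ is at most each of $C(a+b)$, $C(a-b)\log(a/b)$ and $4C(\sqrt a-\sqrt b)^2$.

For (iii), $S_x=\mathbb E_\pi[\beta\log u]-\mathbb E_{\pi_\star}[\beta\log u]\le2B$ by (1). With $t=|\log u|$, (F1) gives
$$(u-1)\log u=(\sqrt u-1)^2\,t\coth(t/4)\le(\sqrt u-1)^2(4+t).$$
Take expectations under $\pi_\star$ and use $t\le2B/\beta$. ∎

### A.3 Learning from Preference and Cost Feedback

**Lemma 4 (Information in Preferences).** Let $\pi$ be admissible and $w_\pi(x,\cdot)\le K$. For an offline sample,
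$$\mathbb E\Big[e^{-\frac12(\ell_{\rm pref}(\pi)-\ell_{\rm pref}(\pi_\star))}\ \Big|\ x\Big]\le1-\frac{\gamma H_x}{8K}.$$

*Proof.* Let
$$p=\frac{a'}{a+a'},\qquad p_\star=\frac{b'}{b+b'},\qquad M(y,y')=\tfrac12F(y,y')\Big(\frac1b+\frac1{b'}\Big).$$
The law of $(y,y')$ is $F/b=2Mp_\star$, and its symmetrization $M$ is a probability distribution. Exchanging $y$ and $y'$ sends $p$ to $1-p$ and $p_\star$ to $1-p_\star$. So the expectation equals
$$\sum2M\sqrt{pp_\star}=\sum MA,\qquad A=\sqrt{pp_\star}+\sqrt{(1-p)(1-p_\star)}.$$
Moreover,
$$1-A^2=\Big(\sqrt{p(1-p_\star)}-\sqrt{p_\star(1-p)}\Big)^2=\frac{bb'\,(\sqrt u-\sqrt{u'})^2}{(a+a')(b+b')}.$$
Using $1-A\ge\frac12(1-A^2)$, we obtain
$$1-\sum MA\ \ge\ \frac14\sum F\,\frac{(\sqrt u-\sqrt{u'})^2}{a+a'}\ \ge\ \frac{\mathcal E(\sqrt u,\sqrt u)}{4K}.$$
Lemma 1 completes the proof. ∎

**Lemma 5 (Information in Costs).** For admissible $\pi$ and an offline sample,
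$$\mathbb E\Big[e^{-(\ell_{\rm cost}(\pi)-\ell_{\rm cost}(\pi_\star))/(32B^2)}\ \Big|\ x\Big]\le1-\frac{U_x}{64B^2}.$$

*Proof.* The excess loss is $X=\xi\,(\bar f_\pi+\bar f_\star-2\Delta(y,y'))$. Its two factors are bounded in absolute value by $2B$ and $4B$. So $|X|\le8B^2$ and $\mathbb E[X^2\mid x]\le16B^2U_x$.

Next, $c=\bar f_\star+\bar c$, where $\bar c=\mathbb E_{\pi_{\rm ref}}c$ depends only on $x$. Since $\xi$ is centered,
$$\mathbb E[X\mid x]=\mathbb E_{\pi_{\rm ref}}[\xi(\xi-2\bar c)]=U_x.$$
Now apply $e^{-s}\le1-s+s^2$, valid for $|s|\le1$, to $s=X/(32B^2)$. ∎

*Proof of Theorem 1.* Average Lemmas 4 and 5 over $x$, and apply (F2) to each loss and each policy. Outside an event of probability $\delta/2$, every $\pi\in\Pi$ satisfies
$$\mathcal L(\pi)-\mathcal L(\pi_\star)\ge n\Big(\frac{U}{64B^2}+\frac{\gamma H}{8C(\pi)}\Big)-2L.$$
It follows that $\pi_\star\in\widehat\Pi$. Each $\pi\in\widehat\Pi$ has $\mathcal L(\pi)\le\mathcal L(\pi_\star)+2L$, and therefore
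$$U\le\frac{256B^2L}{n},\qquad H\le\frac{32\,C(\pi)L}{\gamma n}.\tag{2}$$

Since $\pi_\star\in\widehat\Pi$, we have $C(\hat\pi)\le C_\star$. For $\hat\pi$, Lemma 3(i), Lemma 3(ii) and (2) give
$$S^2\le\frac{256B^2C_\star L}{n}\,\min\Big\{2,\ \frac S\beta,\ \frac{128\,C_\star L}{\gamma n}\Big\}.$$
The three terms yield the three claimed bounds.

For $\hat\pi_2$, let $G_\pi(x)=\min\{k_\pi(x)L/n,1\}$. On $[0,1]$ we have $e^{-G}\le1-G/2$ and $e^{G}\le1+2G$. By (F2), outside a further event of probability $\delta/2$,
$$\sum_iG_\pi(x_i)\ge\tfrac n2\,\mathbb EG_\pi-L\quad\text{for all }\pi\in\Pi,\qquad\sum_iG_\star(x_i)\le2n\,\mathbb EG_\star+L.$$
The policy $\hat\pi_2$ minimizes $\sum_iG_\pi(x_i)$ over $\widehat\Pi$, so $\mathbb EG_{\hat\pi_2}\le4\,\mathbb EG_\star+4L/n$. Let $G=G_{\hat\pi_2}+G_\star$. Since $\mathbb EG_\star\le\bar C_\star^2L/n$ and $\bar C_\star\ge1$, we get $\mathbb EG\le9\bar C_\star^2L/n$.

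If $G(x)<1$, then $W_x\le k_{\hat\pi_2}(x)+k_\star(x)=nG(x)/L$. Otherwise $S_x\le2B\le2BG(x)$. In both cases
$$S_x\le\sqrt{U_x\,nG(x)/L}+2BG(x).$$
By Cauchy–Schwarz and (2),
$$S\le48B\bar C_\star\sqrt{L/n}+18B\bar C_\star^2L/n.$$
This proves the claim when $\bar C_\star^2L\le n$. In the other case, $S\le2B$ suffices. ∎

*Upper bounds in Theorem 2.* The first row is Theorem 1. If $\ell_{\rm pref}$ is dropped from $\mathcal L$, the bound on $U$ in (2) still holds. So do the first two terms of Theorem 1, which gives the second row. If $\ell_{\rm cost}$ is dropped, the bound on $H$ still holds. Lemma 3(iii) then gives $\mathtt{SubOpt}\le128(B+\beta)C_\star L/(\gamma n)$, which is the third row because $\beta\le B$. ∎

### A.4 Learning from Supervised Feedback

*Proof of Theorem 3.* By Lemma 2, $\pi_\star$ survives step 1 of Algorithm 2. For a surviving $\pi$, let
$$Z=\tfrac12\big(\mathbf 1\{y'\ne y_\pi(x)\}-\mathbf 1\{y'\ne y^\star\}\big).$$
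If $y_\pi(x)=y^\star$, then $Z=0$. Otherwise $Z=\frac12$ with probability at least $\frac34$, so
$$\mathbb E[e^{-Z}\mid x]\le\tfrac34e^{-1/2}+\tfrac14e^{1/2}\le\tfrac78.$$
The expectation in Lemma 4 is at most $1-H_x/54$ on $\mathcal G_\pi$, and at most $1$ elsewhere. By (F2) and a union bound, with probability at least $1-\delta$ the policy $\pi$ chosen in step 2 satisfies
$$\tfrac18\,\rho(y_\pi\ne y^\star)+\tfrac1{54}\,\mathbb E\big[H_x\mathbf 1\{x\in\mathcal G_\pi\}\big]\le\frac{2L}{n}.\tag{3}$$

We bound $\beta\,\mathrm{KL}(\hat\pi_{\rm S}\|\pi_\star)$ at each context.

1. If $x\in\mathcal G_\pi$, it is at most $(4\beta+2B)H_x$ by Lemma 3(iii).
2. If $x\notin\mathcal G_\pi$ and $y_\pi\ne y^\star$, it equals $\beta\log\frac{u(y_\pi)}{\pi(y_\pi)}$, which is at most $2B+\beta$ by (1).
3. If $x\notin\mathcal G_\pi$ and $y_\pi=y^\star$, it equals $\beta\log\frac1{\pi_\star(y^\star)}\le\frac43\beta(1-\gamma(x))$. In this case $\|\pi_{\rm ref}-\pi_\star\|_{\rm TV}\ge\pi_\star(y^\star)-\pi_{\rm ref}(y^\star)\ge\frac14$.

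By (3), the first two cases contribute at most $[108(4\beta+2B)+16(2B+\beta)]L/n\le450(B+\beta)L/n$. The third contributes at most $\frac{16}3\beta\,\mathbb E_x[(1-\gamma(x))\|\pi_{\rm ref}-\pi_\star\|_{\rm TV}]$. ∎

### A.5 Offline Lower Bounds

A hard instance must be self-consistent: $q$ has to be reversible with respect to the policy that its own costs define. The following construction ensures this. Throughout, $\gamma\le1/256$.

**Block construction.** At a given context, responses come in *blocks* of two *twins*. Block $k$ has reference mass $r_k$ and target cost $c_k\in[3B/8,B/2]$. Let $\nu_k\propto r_ke^{-c_k/\beta}$ with $\sum_k\nu_k=1$. Masses are split equally between twins.

Choose numbers $s_{kl}>0$ for $k\ne l$ such that
$$\nu_ks_{kl}=\nu_ls_{lk},\qquad s_k:=2\sum_{l\ne k}s_{kl}\le\tfrac18,\qquad s_{kl}\ge\gamma\ \text{ if $l$ maximizes }\nu.\tag{4}$$
From a response in block $k$, the user moves to each response of block $l$ with probability $s_{kl}$, moves to the twin with probability $t_k$, and otherwise makes no edit. Twins in block $k$ are at distance $d_k$. All other distinct responses are at distance $B$. We use two versions.

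- *Unit:* $d_k=B$ and $t_k=c_k/B-s_k\ge\frac14$. No edit has probability $1-c_k/B\ge\frac12$.
- *Weighted:* $t_k=\frac12$ and $d_k=2(c_k-s_kB)\in[B/2,B]$. No edit has probability $\frac12-s_k\ge\frac38$.

In both versions $\Delta$ is a metric, since its nonzero values lie in $[B/2,B]$. The expected cost in block $k$ is $t_kd_k+s_kB=c_k$, so $\pi_\star$ has block masses $\nu_k$. Assumption 1 now follows from (4) and the bounds just listed.

*Lower bounds in Theorem 2.*

**Step 1: one context.** The hypotheses imply $\beta\le B/16$. Fix $g\in[\beta,B/16]$ and a sign $\sigma$. Use three blocks $0,+,-$ with
$$r_\pm=\frac1C,\quad r_0=1-\frac2C,\qquad c_\sigma=\frac{3B}8,\quad c_{-\sigma}=\frac{3B}8+g,\quad c_0=\frac B2.$$
Since $c_0-c_{-\sigma}\ge B/16\ge\beta\log C$, we have $\nu_0\le\nu_{-\sigma}<\nu_\sigma$. The Metropolis choice $s_{kl}=\gamma\min\{1,\nu_l/\nu_k\}$ satisfies (4), with $s_k\le4\gamma$.

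Call the optimal policy $\pi^\sigma$. Its density ratio is at most $C$ on the blocks $\pm$, and at most $1$ on block $0$, which has the largest cost. Also $s_{0\pm}=\gamma$ for both signs, so the law of an edit from block $0$ does not depend on $\sigma$.

**Step 2: separation.** Let $\theta=g/(2\beta)\ge\frac12$ and $\lambda=e^{-\theta}$. The masses $(\nu_\sigma,\nu_{-\sigma},\nu_0)$ are proportional to $(1,\lambda^2,\omega)$, where $\omega\le\lambda^2$ does not depend on $\sigma$. So
$$A:=\sum\sqrt{\pi^+\pi^-}=\frac{2\lambda+\omega}{1+\lambda^2+\omega}.$$
We have $1-A\ge(1-\lambda)^2/3\ge\frac1{20}$ and $A\le3\lambda$. Considering $\theta\le\frac65$ and $\theta>\frac65$ separately,
$$-\log A\ge\max\{\tfrac1{20},\ \theta-\log3\}\ge\theta/24.$$
By (F3), every distribution $\pi$ satisfies
$$\beta\,\mathrm{KL}(\pi\|\pi^+)+\beta\,\mathrm{KL}(\pi\|\pi^-)\ge g/24.\tag{5}$$

**Step 3: information.** Fix a response in block $+$ or $-$. We bound $h^2$ between the two laws of the feedback, using $(\sqrt s-\sqrt t)^2\le(s-t)^2/(4\min\{s,t\})$. The four moves to other blocks have probability at most $\gamma$ each, so together they contribute at most $4\gamma$.

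- Unit version, observing $y'$: $h^2\le4\gamma+\frac{g^2}{2B^2}+(\frac gB+4\gamma)^2\le5\gamma+3g^2/B^2$.
- Unit version, observing only the cost: $\Delta/B$ is Bernoulli with mean $c_k/B$, so $h^2\le2g^2/B^2$.
- Weighted version, observing only $y'$: $h^2\le4\gamma+\frac23(4\gamma)^2\le5\gamma$.

We choose the version and the gap $g$ as follows. In each row, $g\in[\beta,B/16]$, $g\ge384\epsilon$ and $h^2\le\iota$.

| Learner | Version | $g$ | $\iota$ |
|---|---|---|---|
| unrestricted | unit | $\max\{384\epsilon,\beta,\sqrt\gamma B\}$ | $8g^2/B^2$ |
| cost-only | unit | $\max\{384\epsilon,\beta\}$ | $2g^2/B^2$ |
| pairs-only | weighted | $B/16$ | $5\gamma$ |

**Step 4: many contexts.** Let $m=\lfloor\log_2N\rfloor$ and $p=384\epsilon/g\le1$. Take $m$ copies of the context above, with disjoint response sets, probability $p/m$ each, and independent uniform signs $\sigma_j$. The remaining probability goes to a context with a single response. Let $\Pi$ consist of the $2^m$ possible optimal policies.

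Flipping one sign changes the law of one observation by at most $2p\iota/(mC)$ in $h^2$. Suppose that
$$n\le\frac{mC}{8p\iota}.\tag{6}$$
By (F3), the two laws of the dataset are then within total variation $\frac12$. So every estimate of $\sigma_j$ errs with probability at least $\frac14$.

Given the learner's output $\pi$, estimate $\sigma_j$ by a sign that minimizes $\mathrm{KL}(\pi\|\pi^\pm)$ at context $j$. Let $\varphi$ be the fraction of wrong signs. By (5), $\mathtt{SubOpt}(\pi)\ge pg\varphi/48=8\epsilon\varphi$. Since $\varphi\le1$ and $\mathbb E\varphi\ge\frac14$, we have $\mathbb P(\varphi>\frac18)\ge\frac17$. So for some sign vector, $\mathtt{SubOpt}(\pi)>\epsilon$ with probability at least $\frac17>\delta$.

**Step 5: confidence.** Now take $m=1$. The affinity of one observation is at least $1-p\iota/C\ge e^{-2p\iota/C}$. By (F3), the sign is misjudged with probability at least $\frac14e^{-4np\iota/C}$, and this costs at least $8\epsilon$. Since $\delta\le\frac18$, success requires
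$$n\ge\frac{C}{4p\iota}\log\frac1{4\delta}\ge\frac{C}{12p\iota}\log\frac1\delta.$$

Steps 4 and 5 together give $n=\Omega\big(Cg\log(N/\delta)/(\epsilon\iota)\big)$. Substituting $g$ and $\iota$ yields the three rows. ∎

The offline proofs in [1] use closure under editing only to place the edited policy $q\circ\pi_{\rm ref}$ in $\Pi$. Adding these policies to our hard class at most doubles its size.

**Remark 1.** Take the unit version with $g=B/16$ and $\iota=\frac1{32}$, so that $p=6144\epsilon/B$. In each case below, let $\beta\le B/(16\log C)$.

- Given $K\ge2$ and $p\le\frac13$, set $C=(K-1)/p$. Then $\bar C_\star^2\le1+pC=K$, and (6) shows that $\Omega(KB^2\log N/\epsilon^2)$ edits are needed. This matches the bound for $\hat\pi_2$ at constant confidence.
- Given any $n$, set $m=1$ and $C=3n$, so that (6) holds. Here $\mathbb E_x\|\pi_{\rm ref}-\pi_\star\|_{\rm TV}\le p$, yet every learner has $\mathtt{SubOpt}>Bp/6144$ with probability at least $\frac17$ for one of the two signs. So for weak users, a bound that is free of coverage and uniform in $\beta$ must have a bias of this order.

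### A.6 Online Learning Theory

*Upper bound in Theorem 4.* Suppose that $\mu_t$ is a positive probability vector. Then $f_{\pi_t}$ equals $\sum_\pi\mu_t(\pi)f_\pi$ up to a function of $x$. Hence $\pi_t$ is admissible, $|z_t(\pi)|\le2B$ and $\sum_\pi\mu_t(\pi)z_t(\pi)=0$. Since $|\eta z_t|\le\frac14$, the vector $\mu_{t+1}$ is again a positive probability vector.

Condition on the past and on $x_t$, and let $u=\pi_t/\pi_\star$. The pair $(y_t,y_t')$ has law $uF$, and $z:=z_t(\pi_\star)=\beta\log(u/u')$. By symmetry of $F$ and Lemma 1,
$$\mathbb Ez=\beta\,\mathcal E(u,\log u)\ge\gamma\beta\,\mathrm{KL}(\pi_t\|\pi_\star).$$
Let $s=|\log(u/u')|\le2B/\beta$. By (F1), $(u+u')s=|u-u'|\,s\coth(s/2)\le|u-u'|(2+s)$. Therefore
$$\mathbb Ez^2=\frac{\beta^2}2\sum F\,(u+u')s^2\le\beta^2\Big(2+\frac{2B}\beta\Big)\mathcal E(u,\log u)=2(B+\beta)\,\mathbb Ez.$$

Now average over $x_t$, and let $m_t=\mathbb E[z\mid\text{past}]\ge\gamma\,\mathtt{SubOpt}(\pi_t)$. For $|v|\le\frac14$ we have $(1+v)^{-1}\le1-v+2v^2$. So
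$$\mathbb E\big[(1+\eta z)^{-1}\mid\text{past}\big]\le1-\eta m_t+4\eta^2(B+\beta)m_t\le e^{-\eta m_t/2}.$$
Thus $\exp\big(\frac\eta2\sum_{i\le t}m_i\big)/\mu_{t+1}(\pi_\star)$ is a nonnegative supermartingale that starts at $|\Pi|$. By Ville's inequality, it stays below $|\Pi|/\delta$ for all $t$ with probability at least $1-\delta$. Since $\mu_{t+1}(\pi_\star)\le1$, we get $\gamma\,\mathtt{Reg}_T\le\frac2\eta\log(|\Pi|/\delta)$. The bound in expectation follows from the same supermartingale and Jensen's inequality. ∎

*Lower bound in Theorem 4.* Use the unit block construction with two blocks, and set
$$r_2=r:=16\gamma,\qquad r_1=1-r,\qquad c_1=B/2,\qquad s_{12}=\gamma,\qquad s_{21}=\gamma\nu_1/\nu_2.$$
There are two types of context.

- A *plain* context has $c_2=B/2$. Then $\pi_\star=\pi_{\rm ref}$ and $s_{21}=(1-r)/16\ge\gamma$.
- A *special* context has $c_2=3B/8$. Then $\nu_1/\nu_2\le\gamma^{-1}e^{-B/(8\beta)}\le e^{-B/(16\beta)}$ and $s_{21}\le\gamma$.

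Both types satisfy (4), and they have the same law of edits from block 1. From block 2, the likelihood ratio of special to plain is at most $\frac54$. The KL divergence in this direction is thus at most $\frac14$.

Take $N$ equally likely contexts. Under $\mathbb P_0$ all are plain, and under $\mathbb P_j$ only context $j$ is special. Regret is nondecreasing, so it suffices to consider the first $T_0=\lceil N\log N/(256\gamma)\rceil$ rounds. The expected regret is the expected sum of the round losses $\beta\,\mathrm{KL}(\pi_t(\cdot\mid x_t)\|\pi_\star(\cdot\mid x_t))$. We may assume that it is at most $B\gamma^{-1}\log N$ under $\mathbb P_0$, since otherwise we are done.

Let $\tau_j$ be the first round in which $x_t=j$ and $\pi_t(\cdot\mid j)$ gives block 2 mass greater than $8r$. Let $E_j=\{\tau_j\le T_0\}$. Under $\mathbb P_0$, the loss in round $\tau_j$ is at least $8r\beta(\log8-1)\ge8r\beta$, by (F4). These rounds are distinct for distinct $j$, so some $j$ satisfies
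$$\mathbb P_0(E_j)\le\frac{B\log N}{128\gamma^2\beta N}\le N^{-1/2}.$$
The last step uses $B/(\beta\gamma^2)\le N^{1/4}$ and $\log N\le4N^{1/4}$.

Stop the history after round $T_0$, or just after $x_{\tau_j}$ is revealed if that comes first. Before stopping, each round produces an edit from block 2 at context $j$ with probability at most $8r/N$. By the chain rule, the stopped laws satisfy
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le2rT_0/N\le\tfrac14\log N.$$
The event $E_j$ is determined by the stopped history. So (F4) and $N\ge2^{64}$ give $\mathbb P_j(E_j)\le\frac34$.

Under $\mathbb P_j$, consider a round $t<\tau_j$ with $x_t=j$. The policy gives block 1 mass at least $1-8r\ge\frac12$. By (F4), its loss is at least $B/32-\beta\log2\ge B/64$. The event $\{\tau_j\ge t\}$ is independent of $x_t$, so the expected number of such rounds is
$$\sum_{t\le T_0}\Big[\frac{\mathbb P_j(\tau_j\ge t)}N-\mathbb P_j(\tau_j=t)\Big]\ge\frac{T_0}{4N}-1\ge\frac{\log N}{2048\gamma}.$$
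Multiplying by $B/64$ completes the proof. ∎

### A.7 Support Results

**(F1)** For $t>0$, we have $t\coth t=t+\frac{2t}{e^{2t}-1}\le t+1$.

**(F2)** If $Z_1,\dots,Z_n$ are i.i.d. and $\mathbb Ee^{-Z_1}\le1-I$ for some real $I$, then $\mathbb P(\sum_iZ_i\le nI-L)\le e^{-L}$. This is Markov's inequality applied to $e^{-\sum_iZ_i}$.

**(F3)** Let $A(P,Q)=\sum\sqrt{PQ}=1-\frac12h^2(P,Q)$ be the affinity. It is multiplicative over products, so $h^2$ is subadditive. We have $\|P-Q\|_{\rm TV}\le h(P,Q)$. Any test of $P$ against $Q$ has average error at least $\frac12(1-\|P-Q\|_{\rm TV})\ge\frac14A(P,Q)^2$ [8, Chapter 2]. By Jensen's inequality, $\mathrm{KL}(R\|P)+\mathrm{KL}(R\|Q)\ge-2\log A(P,Q)$ for every $R$.

**(F4)** For any event $E$, the data-processing inequality gives
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2,\qquad \mathrm{KL}(P\|Q)\ge P(E)\Big(\log\frac{P(E)}{Q(E)}-1\Big).$$

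## B Related Work

**Learning from edits.** Gao et al. [9] studied personalization from user edits empirically. The model used here is due to Misra et al. [1]. So is the observation that the balance equation makes the direction of an edit follow a Bradley–Terry law, which is the starting point of Lemma 4. Their online algorithm runs SFT in epochs and has regret $\tilde O(\sqrt T)$.

**KL-regularized bandits.** For $B=1$, Zhao et al. [2] prove a lower bound of order $C\min\{(\beta\epsilon)^{-1},\epsilon^{-2}\}$ times the log-size of the class. They also give a fast upper bound under a different notion of coverage. Ji et al. [3] obtain nearly matching bounds in the tabular case. The first two terms of Theorem 1 and the cost-only row of Theorem 2 are the analogues of these rates. The term $\sqrt\gamma B$ is specific to edits, and it lets us go below the bandit lower bound. Rates of order $n^{-1/2}$ under second-moment coverage are known from [10, 11]; we include $\hat\pi_2$ to allow a direct comparison with [1]. Online, logarithmic regret is known under bounded eluder dimension [12].

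**Combining feedback.** Viano et al. [4] add a squared rating loss to the DPO loss, as step 1 of Algorithm 1 does with costs. Their responses are sampled independently, and their bound is of order $n^{-1/2}$, with the smaller of the two error constants. Wang et al. [5] fuse rewards and duels in stochastic bandits and obtain the smaller of the two regrets for each arm. In our analysis the two errors multiply.

**Techniques.** Functional inequalities of Markov chains have been linked to statistical efficiency for score matching and pseudolikelihood [13, 14]. Learning by classifying the direction of a Markov step appears in [15]. In those works the data are drawn from the target and the analyst chooses the chain. Here the data come from another policy and the chain is unknown. Centering to remove an unknown baseline follows [16, 17], and the exponential-moment analysis of the likelihood follows [18]. The weight update in Algorithm 3 is from [7]. The lower bounds use Assouad's method [8] and the change-of-measure argument of [19].
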